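# How Fast Does the Rényi Divergence Recover the Central Subspace? Exact Exponents for Smooth Regressions with Normal Inactive Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Iaci and Sriram estimate the Central Subspace (CS) by maximizing a kernel estimate of a Rényi divergence of order $\alpha$, and they choose $\alpha$ by minimizing the area under the curve (AUC) of the sample influence values. We ask whether $\alpha$ affects only the variance of this estimator or also its rate of convergence. We determine the exact rate exponent of the untrimmed estimator, for a range of power-law bandwidths, when the structural dimension is known, the density is smooth with regular light tails, and the inactive predictors are normal and independent of the other variables. The exponent has up to three regimes, governed by $\kappa=(1-\alpha)\rho$, where $\rho\in[0,1]$ is a tail index that equals the multiple correlation in a normal linear model. For one direction and the default bandwidths, it is $1/2$ for $\kappa\le1/6$, then $3(1-\kappa)/5$ up to $\kappa=2/3$, and $(4-3\kappa)/10$ thereafter. We also find the influence function below the first threshold and, for one direction, the limit of the AUC below the second. In a normal linear model with $R^2\ge5/6$ and the default bandwidths, the AUC rule on any finite grid containing $1/2$ selects, with probability tending to one, an estimator that is not root-$n$ consistent.

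**Key Words and Phrases:** Influence function; Kernel density estimation; Nonstandard asymptotics; Sufficient dimension reduction; Tuning parameter selection.

## 1 Introduction

The Central Subspace (CS) of a regression of $Y$ on $\mathbf X\in\mathbb R^p$ is the smallest subspace whose basis $\mathbf A$ makes $Y$ and $\mathbf X$ independent given $\mathbf A^\top\mathbf X$. It can be estimated by maximizing the dependence between $Y$ and $\mathbf A^\top\mathbf X$. Yin and Cook [17] and Yin et al. [18] used the Kullback-Leibler (KL) divergence for this purpose. Iaci and Sriram [10] replaced it by the Rényi divergence of order $\alpha\in(0,1)$ in order to resist outliers. They proved consistency of a trimmed version and proposed to select $\alpha$ from the Sample Influence Function (SIF) of Prendergast [15]. To our knowledge, no rate of convergence is known for their estimator.

Root-$n$ theory exists for other procedures. Delecroix et al. [5] proved efficiency of a trimmed kernel likelihood with one index, Xia [16] obtained the root-$n$ rate with trimming for at most three indices, and Ma and Zhu [13] constructed an efficient estimator from the efficient score. Hong et al. [9] studied a related criterion, the Hellinger correlation.

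For estimating the *value* of a divergence, Krishnamurthy et al. [11] and Moon et al. [14] give rates when the densities are bounded away from zero. Hall and Morton [8] and Berrett and Samworth [2] show the importance of the tails when they are not. Cattaneo et al. [3] showed that the quadratic term of a kernel statistic can dominate its linear term. Our second regime combines these two effects. However, none of these results locates the *maximizer* of an untrimmed criterion, and in our third regime the usual quadratic approximation to the criterion is unavailable.

We prove upper and lower bounds with matching exponents for the estimator as it is defined in [10], including its data-dependent standardization. Section 2 gives the assumptions and the rate. Section 3 treats the root-$n$ regime, and Section 4 examines the selection of $\alpha$. Examples are collected in Section 5, and all proofs are in the Appendix.

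### 1.1 Motivation

In parametric models, minimum Hellinger distance estimation and its relatives are robust and also first-order efficient (Beran [1], Lindsay [12]). One might therefore expect $\alpha$ to cost at most a constant factor here.

The two problems differ in the direction of optimization. A parametric procedure *minimizes* the divergence from a fitted model, whereas the present one *maximizes* the divergence from independence. If $L$ is the ratio of the joint density to the product of its marginals, an observation receives weight $L^{\alpha-1}$. This weight is largest when the response and the index are individually plausible but jointly implausible. Lowering $\alpha$ thus moves weight to the places where the joint density is hardest to estimate.

## 2 Methodology

### 2.1 Introduction

The observations $(Y_i,\mathbf X_i)$, $1\le i\le n$, are independent copies of $(Y,\mathbf X)$. The structural dimension $d$ is known, $1\le d<p$, and $p$ is fixed. We assume the following throughout.

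**(C1)** After an invertible affine transformation, $\mathbf X=(U,V)$, where $V\sim\mathcal N(0,\mathbf I_{p-d})$ is independent of $Z=(Y,U)$.

**(C2)** The density $f$ of $Z$ is positive and infinitely differentiable. Each partial derivative of $\log f$ grows at most polynomially, and $f(z)\le C\exp(-c|z|^c)$ for some $c,C>0$.

**(C3)** With $f_1,f_2$ the densities of $Y,U$ and $L=f/(f_1f_2)$, the following limit exists:
$$\rho=\lim_{t\downarrow0}\frac{\log\sup\{1/L(z):f(z)\ge t\}}{\log(1/t)}.$$

Condition (C1) holds for every nonsingular normal $\mathbf X$, and it also allows $U$ to be non-normal. Since $f_1f_2$ is bounded, $0\le\rho\le1$. The estimator below is affine equivariant, so we take $\mathbf X=(U,V)$, $\operatorname{cov}(\mathbf X)=\mathbf I$ and $\operatorname{var}(Y)=1$. The CS is then spanned by $\mathbf A_0=(\mathbf I_d,0)^\top$.

### 2.2 Sample estimation

Let $\widehat{\mathbf A}$ be any measurable global maximizer of
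$$\widehat{\mathcal R}_\alpha(\mathbf A)=\frac1{\alpha-1}\log\left[\frac1n\sum_{i=1}^n\left\{\frac{\widehat f(Y_i,\mathbf A^\top\mathbf X_i)}{\widehat f(Y_i)\widehat f(\mathbf A^\top\mathbf X_i)}\right\}^{\alpha-1}\right]\tag{1}$$
over $p\times d$ matrices with $\mathbf A^\top\widehat\Sigma\mathbf A=\mathbf I$, where $\widehat\Sigma$ is the sample covariance of $\mathbf X$. We allow $0<\alpha\le1$, with $\alpha=1$ denoting the KL limit.

The density estimates use all $n$ observations and Gaussian product kernels. The bandwidth is $s_yh_0$ for the response, where $s_y$ is its sample standard deviation, and $h$ for each index. Here $h_0=c_0n^{-\gamma_0}$ and $h=c_1n^{-\gamma}$, with
$$0<\gamma<1/4,\qquad\gamma\le\gamma_0\le d\gamma,\qquad\nu:=1-\gamma_0-d\gamma>0.\tag{2}$$
The *default bandwidths* of [10] have $\gamma_0=1/5$ and $\gamma=1/(d+4)$. They satisfy (2) for $d\le15$. Define
$$\kappa=(1-\alpha)\rho,\qquad\xi=\tfrac12+\nu(\tfrac12-\kappa).$$

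### 2.3 Heuristic argument for the rate

This subsection is not used in the proofs. A kernel window at $z$ contains about $Nf(z)$ observations, where $N\asymp n^\nu$. Near the contour $f=1/N$ there are about $n/N$ nearly isolated observations, with weights as large as $N^\kappa$. Together they add noise of size
$$\delta=n^{-1}(n/N)^{1/2}N^\kappa\asymp n^{-\xi}$$
to the criterion. Their neighbors change when $\mathbf A$ turns through an angle $h$.

If $\delta\ll h^2$, the population curvature dominates, and the noise moves the maximizer by its slope $\delta/h$. If $\delta\gg h^2$, the criterion is rough, and the maximizer lies wherever the noise is most favorable within distance $\delta^{1/2}$ of the CS.

### 2.4 Rate of convergence

Let $\Delta_n=\|P_{\widehat{\mathbf A}}-P_{\mathbf A_0}\|_2$, where $P_{\mathbf A}$ is the orthogonal projection onto the span of $\mathbf A$.

**Theorem 1 (Exact exponent).** *Under* (C1)–(C3) *and* (2), *for every $\alpha\in(0,1]$,*
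$$\frac{\log\Delta_n}{\log n}\longrightarrow-r\quad\text{in probability},\qquad r=\min\Big\{\frac12,\ \max\Big(\xi-\gamma,\ \frac\xi2\Big)\Big\}.$$

The proof occupies Appendices A.1–A.5. Substituting the default bandwidths gives the following.

**Corollary 1.** *For the default bandwidths and $d\le15$, $r=1/2$ if and only if $\kappa\le(6-d)/\{2(16-d)\}$. For $d=1$,*
$$r=\begin{cases}1/2,&0\le\kappa\le1/6,\\ 3(1-\kappa)/5,&1/6\le\kappa\le2/3,\\ (4-3\kappa)/10,&2/3\le\kappa<1.\end{cases}$$

Theorem 1 determines $\Delta_n$ up to a factor $n^{o_P(1)}$. We identify that factor only in the regime of the next section.

## 3 Influence Function

For a $(p-d)\times d$ matrix $B$, let $\mathbf A_B=(\mathbf I_d,B^\top)^\top$. With probability tending to one, $\widehat{\mathbf A}$ has the same span as $\mathbf A_{\widehat B}$ for a unique $\widehat B$. Put
$$s=\nabla_u\log L,\qquad\psi=L^{\alpha-1}s-\mathrm E(L^{\alpha-1}s\mid U),\qquad J=\mathrm E(L^{\alpha-1}ss^\top).$$

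**Theorem 2 (Asymptotic linearity).** *Assume* (C1)–(C3), (2) *and $\kappa<1/2-\gamma/\nu$. Then $J$ and $\Omega=\mathrm E(\psi\psi^\top)$ are finite and positive definite, and*
$$\sqrt n\,\widehat B=n^{-1/2}\sum_{i=1}^nV_i\,\psi(Z_i)^\top J^{-1}+o_P(1).$$
*In particular, the rows of $\sqrt n\,\widehat B$ are asymptotically independent $\mathcal N(0,J^{-1}\Omega J^{-1})$.*

Appendix A.4 contains the proof. Proposition 3 of [10] derives an influence function with the density ratio held fixed. Theorem 2 accounts for its estimation, which produces the centering term in $\psi$.

At $\alpha=1$ we have $\psi=s$, and the limit is the information bound for known $f(y\mid u)$. Under (C1)–(C3), the KL estimator with the default bandwidths is therefore efficient, without trimming, for all $d\le5$.

The two theorems also show when more smoothing restores the parametric rate.

**Corollary 2.** *If $\kappa\ge1/2$, then $r<1/2$ for all bandwidths satisfying* (2). *If $\alpha>1/2$, the conclusion of Theorem 2 holds for every model satisfying* (C1)–(C3) *when*
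$$0<\gamma_0=\gamma<\frac{2\alpha-1}{2+(d+1)(2\alpha-1)}.$$

The first assertion follows from $\xi\le1/2$, and the second from $\kappa\le1-\alpha$. Since $\rho=1$ occurs (Section 5), the Hellinger order $\alpha=1/2$ is exactly the boundary for a repair of this kind that works in all these models.

## 4 SIF tuning parameter selection

Let $d=1$, and let $\widehat{\mathbf A}_{(i)}$ be the estimate without observation $i$. The absolute SIF value is $(n-1)\sin\angle(\widehat{\mathbf A},\widehat{\mathbf A}_{(i)})$, with both directions expressed in the coordinates whitened by $\widehat\Sigma$. The statistic $\mathrm{AUC}_\alpha$ of [10] is the sum of these values, with the smallest and largest given weight $1/2$. The *AUC rule* minimizes it over a finite grid of orders.

**Theorem 3 (Limit of the AUC).** *Assume* (C1)–(C3), (2), *$d=1$ and $\xi>2\gamma$. For the default bandwidths the last condition is $\kappa<2/3$. Then*
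$$n^{-1}\mathrm{AUC}_\alpha\longrightarrow a_\alpha:=\mathrm E|V|\;\mathrm E|\psi|/J<\infty\quad\text{in probability}.$$

Thus the AUC gives no warning when the root-$n$ rate is lost at $\kappa=1/6$. It can even favor the slower estimators.

**Corollary 3.** *Let $(Y,\mathbf X)$ be jointly normal, with multiple correlation $\rho\in(0,1)$, and use the default bandwidths.*

(i) *For $\kappa<1/6$, the asymptotic efficiency relative to $\alpha=1$ exceeds $0.91$. For $\kappa>1/6$ it is zero.*

(ii) *For $\kappa<2/3$,*
$$\Big(\frac{1-\kappa^2}{1+\kappa\rho}\Big)^{1/2}\le\frac{a_\alpha}{a_1}\le\Big(\frac{1-\kappa^2}{1+\kappa\rho}\Big)^{1/2}\left[1+\Big\{\frac{\kappa^2(1-\rho^2)}{1-\kappa^2\rho^2}\Big\}^{1/2}\right].\tag{3}$$

(iii) *Suppose that $\rho^2\ge5/6$ and that the grid contains $1/2$. For some $c>0$, the estimator selected by the AUC rule has $\Delta_n\ge n^{-1/2+c}$ with probability tending to one.*

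These statements are proved in Appendices A.6 and A.7.

## 5 Examples

**Proposition 1.** *Let $\mathbf X$ be standard normal and $Y=q(U)+\varepsilon$, with $\varepsilon$ independent of $\mathbf X$. Conditions* (C1)–(C3) *hold in each of the following cases.*

(i) *If $q(u)=\theta u$, $\theta\ne0$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$, then $\rho=|\theta|/(\theta^2+\sigma^2)^{1/2}$.*

(ii) *If the error in* (i) *is contaminated by a positive proportion of $\mathcal N(0,\sigma_1^2)$, $\sigma_1>\sigma$, then $\rho=|\theta|/(\theta^2+\sigma_1^2)^{1/2}$.*

(iii) *If $q$ is a polynomial of degree at least two and $\varepsilon$ is normal, then $\rho=1$.*

(iv) *If $q$ is bounded and smooth, its derivatives grow at most polynomially, and $\varepsilon$ is normal, then $\rho=0$.*

See Appendix A.7 for the proof. By part (ii), outliers can *improve* the rate. If $\sigma_1^2>35\theta^2$, every order is root-$n$ consistent with the default bandwidths, however small the contaminating proportion.

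Table 1 gives the exponents for two models from Study 1 of [10], with the contamination removed. Simulation I is $Y=X_1+2X_2+\varepsilon$ with $\sigma=0.5$, so that $\rho^2=20/21$. Simulation III has a quadratic link.

| $\alpha$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| Simulation I | .137 | .166 | .195 | .249 | .307 | .366 | .424 | .483 | .500 |
| Simulation III | .130 | .160 | .190 | .240 | .300 | .360 | .420 | .480 | .500 |

Table 1: The exponent $r$ from Corollary 1.

In Simulation I, (3) gives $a_{0.4}/a_1<0.75$, and $a_\alpha/a_1>0.78$ for all $\alpha\ge0.6$. On this grid the AUC rule therefore selects $\alpha\le0.5$ with probability tending to one. The selected estimator has exponent below $0.31$, although the grid contains an estimator that is more than 91% efficient. These are limiting statements, and we make no claim about any particular sample size.

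## A Appendix

### A.1 Notation and kernel sums

Put $\beta=1-\alpha$ and $\Phi(t)=(t^\beta-1)/\beta$, with $\Phi=\log$ when $\beta=0$. Let $\vartheta=(\lambda,\mathbf A)$ range over a small compact neighborhood $\Theta$ of $\{1\}\times\{\mathbf A^\top\mathbf A=\mathbf I\}$, and set
$$z_i=(y_i,u_i)=(\lambda Y_i,\mathbf A^\top\mathbf X_i).$$
From now on $f_0,f_1,f_2$ are the densities of $z_i,y_i,u_i$, and $L$ and $\psi_\vartheta$ are formed from them. Call $\vartheta$ *local* if it lies within $n^{-c}$ of $(1,\mathbf A_0)$, for any fixed $c>0$. The constants $c,C$ may change from line to line.

Let $k_1(z)=e^{-y^2/2h_0^2}$, $k_2(z)=e^{-|u|^2/2h^2}$ and $k_0=k_1k_2$. Define
$$S_{li}=\sum_jk_l(z_i-z_j),\qquad t_i=\frac{S_{1i}S_{2i}}{nS_{0i}},\qquad W_i=t_i^\beta,\qquad\widehat H(\vartheta)=\frac1n\sum_i\Phi(t_i).$$
Maximizing (1) is the same as minimizing $\widehat H(1/s_y,\mathbf A)$. Write $\mu=\mathrm E\widehat H$ and $H=\mathrm E\,\Phi(1/L)$. Set
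$$N_1=n(2\pi)^{1/2}h_0,\qquad N_2=n(2\pi)^{d/2}h^d,\qquad N=N_0=N_1N_2/n,$$
$$m_l=N_lf_l,\quad M_l=1+Nf_l,\quad w=N^\kappa M_0^{-\kappa},\quad\delta=n^{-1/2}N^{\kappa-1/2},\quad\delta_0=\delta+n^{-1/2}.$$
By (2), $\gamma_0<1/2$ and $(N/n)^{1/2}\le Ch_0$. Since $\kappa<1$,
$$\delta_0\le n^{-c}h_0,\qquad h_0\le Ch.\tag{4}$$

**Conventions.** Following Erdős et al. [7], write $a\prec b$ or $a=O_\prec(b)$ if $P(|a|>n^\eta b)=O(n^{-K})$ for all $\eta,K>0$, uniformly in the parameters.

Choose $K_0$ so large that $P\{|(Y,\mathbf X)|>(\log n)^{K_0}\}\le e^{-\log^2n}$. All arguments $z$ are restricted to "the ball" $|z|\le C(\log n)^{K_0}$. Our statistics and their derivatives are bounded by powers of $n(1+\max_i|(Y_i,\mathbf X_i)|)$. Hence exceptional events, and the outside of the ball, are negligible in expectations. A union bound over a net of polynomial size also makes each estimate below simultaneous in $z,\vartheta,i$. Kernel values at a distance of more than $\log n$ bandwidths are negligible.

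**Densities.** Every derivative of $f_l$ in $(z,\vartheta)$ is bounded by $C(1+|z|)^Cf_l$. To see this, complete $\mathbf A$ locally to an invertible matrix. The full transformed density has polynomially bounded logarithmic derivatives, and lies between $\exp\{-C(1+|\cdot|)^C\}$ and $C\exp(-c|\cdot|^c)$. Now split the marginalizing integral at a sufficiently large power of $2+|z|$.

On the ball, therefore, $f_l$ changes by a factor $1+o(1)$ when $(z,\vartheta)$ moves by $(\log n)^{-C}$. Integrating over such a neighborhood gives $f_0\le(\log n)^Cf_l$, so
$$M_0\prec M_l\le1+m_l.$$
For local $\vartheta$, (C3) gives $1/L\le C_\eta f_0^{-\rho-\eta}$ for every $\eta>0$. Together with the boundedness of $f_1f_2$, this yields
$$f_1f_2\prec(M_0/N)^{1-\rho},\qquad f_0L^{-\beta}\prec(M_0/N)^{1-\kappa}.\tag{5}$$
We work with local $\vartheta$ unless stated otherwise. On all of $\Theta$, (5) holds with $(\rho,\kappa)$ replaced by $(1,\beta)$. So do the remaining estimates of Appendices A.1 and A.2.

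**Kernel sums.** Let $S_l(z)=1+\sum_jk_l(z-z_j)$. The following estimates are unaffected by deleting a bounded number of observations, so they apply also to $S_{li}$. Bernstein's inequality, a second-order bias expansion and $S_l\ge1$ give
$$S_l-m_l\prec h^2m_l+(1+m_l)^{1/2},\qquad S_l\prec1+m_l\prec S_l.\tag{6}$$
Since $m_1m_2/n=Nf_1f_2$, (5) and (6) imply
$$W_i+|\Phi(t_i)|\prec w(z_i),\qquad\mathrm Ew\prec1,\qquad\mathrm Ew^2\prec n\delta_0^2.\tag{7}$$
For $0\le a\le1$ we also have
$$\sum_j\frac{k_l(z-z_j)}{S_{lj}}M_0(z_j)^{-a}\prec M_l(z)^{-a}.\tag{8}$$
For $l=0$ this follows from (6). For $l=1,2$, use $f_0\prec f_l$ and the monotonicity of $t(1+Nt)^{-a}$. They show that $\sum_jk_l(z-z_j)M_0(z_j)^{-a}$ has mean $O_\prec(1+m_lM_l^{-a})$. Its summands are at most one, so Bernstein's inequality gives the same bound for the sum. Divide by $1+m_l$.

In particular,
$$T_l(z):=\sum_j\frac{W_jk_l(z-z_j)}{S_{lj}}\prec N^\kappa M_l(z)^{-\kappa}\prec w(z).$$
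Let $D(z)$ be the change in $\sum_j\Phi(t_j)$ when $z$ is added to a sample of $n-1$ points, keeping the factor $n$ in $t_j$ fixed. A partial derivative of $\Phi\{S_1S_2/(nS_0)\}$ of orders $(a_0,a_1,a_2)\ne0$ is bounded by $CW\prod_lS_l^{-a_l}$. Since $k_l\le1\le S_l$, the mean value theorem gives
$$D(z)\prec w(z)+\sum_lT_l(z)\prec w(z).\tag{9}$$

**Complex displacements.** Call $\zeta\in\mathbb C^{1+d}$ *admissible* if each coordinate has modulus at most the corresponding bandwidth divided by $\log^2n$. Displacing all points admissibly multiplies every non-negligible kernel value, and hence every $S_l$, by $1+O(1/\log n)$. Thus $\widehat H$, $T_l$, $D$ and $\log S_l$ are holomorphic in the displacements, and their upper bounds persist.

We will also use the Landau-Kolmogorov inequality. If a function on a unit cube is bounded by $a$, and its derivatives of order $k$ by $b\ge a$, then its derivatives of order $j<k$ are bounded by $Ca^{1-j/k}b^{j/k}$.

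### A.2 The fluctuation and the mean of the criterion

**Lemma 1.** (i) *A derivative of $\widehat H-\mu$ of order $j\ge0$ in $\lambda$ and $k\ge0$ in $\mathbf A$ is $O_\prec(\delta_0h_0^{-j}h^{-k})$.*

(ii) *Suppose that each $u_i$ is displaced by a real vector of length at most $a\le n^{-c}h$, and that the pairs of points and displacements are i.i.d. Then the criterion minus its expectation changes by $O_\prec(a\delta_0/h)$.*

*Proof.* Let $(z_i,\zeta_i)$ be i.i.d. with $\zeta_i$ admissible, and let $F$ be the criterion at the points $z_i+\zeta_i$. By (9), resampling the $i$th pair changes $F$ by $O_\prec[\{w(z_i)+w(z_i')\}/n]$. The $i$th Doob martingale difference is therefore $O_\prec\{w(z_i)/n\}$.

By (7), Bernstein's inequality and $w^2\le N^{2\kappa}$, we have $\sum_iw(z_i)^2\prec n^2\delta_0^2$. Burkholder's inequality shows that every fixed $L^k$ norm of $F-\mathrm EF$ is $O_\prec(\delta_0)$.

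Now apply Cauchy's formula and Minkowski's inequality. For (i), vary $\lambda$ and $\mathbf A$ on circles of radii $h_0/(\log n)^{K_0+3}$ and $h/(\log n)^{K_0+3}$, leaving observations outside the ball undisplaced. For (ii), multiply the displacement by a complex number of modulus $h/(a\log^2n)$. ∎

**Lemma 2.** *Uniformly on $\Theta$, every derivative of $\mu$ is $O_\prec(1)$. Moreover, $\mu-H$ and its first two derivatives are $O(n^{-c})$.*

*Proof.* In $\mu=\int\Phi(t_1)\prod_if_0(z_i)\,dz_1\cdots dz_n$, only the densities depend on $\vartheta$. A derivative of fixed order has $O(n^j)$ terms in which exactly $j$ factors other than $f_0(z_1)$ are differentiated.

Each differentiated factor integrates to zero. We may therefore replace $\Phi(t_1)$ by its $j$-fold difference under inclusion and deletion of those points. For $j\ge1$ this difference is bounded by
$$CW_1\prod_a\sum_lk_l(z_1-z_a)/S_{l1},$$
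where $a$ runs over the $j$ points, and $W_1,S_{l1}$ are computed without them. Also
$$\int k_l(z_1-z)\,|\partial f_0(z)|\,dz\prec\{1+m_l(z_1)\}/n$$
for any derivative $\partial$. By (6) and (7), each term is $O_\prec(n^{-j})$. This proves the first claim.

Where $f_0(z_1)\ge N^{-1/2}$, (6) gives $\Phi(t_1)-\Phi\{1/L(z_1)\}\prec n^{-c}w(z_1)$. The remaining region contributes $O_\prec(N^{-\alpha/2})$ to both $\mu$ and $H$. Hence $\mu-H=O(n^{-c})$. Since $H$ is smooth, the Landau-Kolmogorov inequality completes the proof. ∎

### A.3 The effect of a single observation

Put $b=\min(1,\kappa+1/2)$ and $\varepsilon_l=N^\kappa(h^2M_l^{-\kappa}+M_l^{-b})$. Define
$$\overline W_0=L^{-\beta},\qquad\overline W_1=\mathrm E(L^{-\beta}\mid y),\qquad\overline W_2=\mathrm E(L^{-\beta}\mid u),$$
$$\phi=\Phi(1/L)-\overline W_0+\overline W_1+\overline W_2.$$
Since $\nabla_u\overline W_2=\alpha\mathrm E(L^{-\beta}s\mid u)$, we have $\nabla_u\phi=-\alpha\psi_\vartheta$.

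**Lemma 3.** *Fix $C$. Where $Nf_l\ge(\log n)^{-C}$,*
$$T_l-\overline W_l\prec\varepsilon_l,\qquad\log(S_l/m_l)\prec h^2+M_l^{-1/2}.$$
*Where $Nf_0\ge(\log n)^{-C}$, we have $D-\phi\prec\varepsilon_0$. Each estimate may be differentiated once, at the cost of a factor $1/h$ for $u$ or $\mathbf A$, and $1/h_0$ for $y$ or $\lambda$.*

*Proof.* The estimate for $S_l$ follows from (6). So does
$$\frac{W_j}{S_{lj}}=\frac{L^{-\beta}1\{Nf_0\ge1\}}{m_l}(z_j)+O_\prec\Big\{\frac{\varepsilon_0(z_j)}{S_{lj}}\Big\};$$
when $Nf_0(z_j)<1$, use $\varepsilon_0\asymp w$. By (8), the remainders contribute $O_\prec(\varepsilon_l)$ to $T_l$.

The main terms contribute an i.i.d. sum. Its summands are $O_\prec(N^\kappa/M_l)$. By the calculation used for (8), its variance is $O_\prec(N^{2\kappa}M_l^{-1-\min(2\kappa,1)})$. It is therefore within $O_\prec(N^\kappa M_l^{-b})$ of its mean.

By (5), removing the indicator from this mean costs $O_\prec(N^\kappa/M_l)$. What remains is the kernel average of $\overline W_l$ over a window of $\log n$ bandwidths. Again by (5), $\overline W_l$ and its derivatives are $O_\prec(N^\kappa M_l^{-\kappa})$. The average is thus $\overline W_l+O_\prec(\varepsilon_l)$.

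Next, a second-order Taylor expansion gives
$$D=\Phi\{S_1S_2/(nS_0)\}-T_0+T_1+T_2+O_\prec(w/M_0).$$
The first term is $\Phi(1/L)+O_\prec(\varepsilon_0)$, and $\varepsilon_l\prec\varepsilon_0$. This proves the estimate for $D$.

Finally, rescale each variable by its bandwidth. By Cauchy's formula for the random terms, the derivatives of any order $k$ of each difference are $O_\prec(h^{-2})$ times the stated bound. The Landau-Kolmogorov inequality bounds the first derivatives with a loss of $h^{-2/k}$, and $k$ is arbitrary. ∎

Let $g_i=n\,\partial\widehat H/\partial u_i$. This is $\nabla_uD(z_i)$ for the sample without observation $i$. Lemma 3, together with (9) and Cauchy's formula where $Nf_0<1$, yields
$$g_i=-\alpha\psi_\vartheta(z_i)1\{Nf_0(z_i)\ge1\}+O_\prec\{\varepsilon_0(z_i)/h\}.\tag{10}$$
The first term is $O_\prec\{w(z_i)\}$. Since $f_0M_0^{-2b}\le1/N$, Bernstein's inequality gives
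$$\frac1n\sum_i\frac{\varepsilon_0(z_i)^2}{h^2}\prec h^2+\frac{n\delta^2}{h^2},\qquad\frac1{n^2}\sum_i|g_i|^2\prec\frac1n+\frac{\delta^2}{h^2}.\tag{11}$$
The next lemma shows that the term $\delta/h$ cannot be removed.

**Lemma 4.** *The first coordinates $g_{i1}$ satisfy $\delta^2/h^2\prec n^{-2}\sum_ig_{i1}^2$.*

*Proof.* We first find points $z^t$ at which, for $\vartheta=(1,\mathbf A_0)$ and $t\downarrow0$,
$$f=t^{1+o(1)},\qquad1/L=t^{-\rho+o(1)},\qquad f_2\ge t^{1-c}.\tag{12}$$
If $\rho>0$, maximize $1/L$ on $\{f\ge t\}$. The first two relations follow from (C3), and the third from $f_2\ge cf/L$.

If $\rho=0$, choose $y$ with $f_1(y)=t$. Since $\int L(y,u)f_2(u)\,du=1$, some $u$ in a fixed ball has $L(y,u)\le2$. At that point $f_2\ge c$, $f\le Ct$ and $ct\le f/L\le C_\eta f^{1-\eta}$. This gives (12).

Fix a small $\eta>0$ and take $t=n^{-\eta}/N$. For local $\vartheta$, (12) persists on a cube of side $(\log n)^{-C}$ around $z^t$. This cube contains $n^{1+o(1)}/N$ disjoint boxes with sides of $4\log n$ bandwidths. Each has expected count $n^{-\eta+o(1)}$.

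Call a box *good* if it contains exactly two observations, located as follows in bandwidth units. One is within $1/10$ of the center, and the other is within $1/10$ of the center shifted by one in the first $u$-coordinate.

With a Poisson$(n)$ sample size, the boxes are independently good, each with probability $n^{-2\eta+o(1)}$. At least $n^{1-3\eta}/N$ are then good, except with probability $e^{-n^c}$. Conditioning the sample size to equal $n$ multiplies this probability by $O(\sqrt n)$.

Direct differentiation gives $g_i=g_i^{(2)}-g_i^{(0)}$, where
$$g_i^{(l)}=\sum_{j\ne i}\Big(\frac{W_i}{S_{li}}+\frac{W_j}{S_{lj}}\Big)\nabla_uk_l(z_i-z_j)=W_i\nabla_{u_i}\log S_{li}+\nabla_uT_l(z_i).$$
Let $z_i$ lie in a good box. Only its partner contributes non-negligibly to $g_i^{(0)}$. Moreover $S_{0i}\asymp1$, and $n^{-\eta}N^\kappa\prec(Nf_1f_2)^\beta\prec W_i$. Hence
$$n^{-\eta}N^\kappa/h\prec|g_{i1}^{(0)}|.$$
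By (12), $M_2(z_i)\ge n^c$ with $c$ independent of small $\eta$. Lemma 3 then gives
$$g_i^{(2)}\prec N^\kappa(1+h^{-1}M_2^{-1/2})\prec n^{-c}N^\kappa/h.$$
For small $\eta$ the two parts cannot cancel. Summing over the good boxes gives $n^{2-5\eta}\delta^2/h^2\prec\sum_ig_{i1}^2$, and $\eta$ is arbitrary. ∎

### A.4 Proof of Theorem 2, and of Theorem 1 when $\xi>2\gamma$

**Localization.** The function $H$ depends only on the span of $\mathbf A$. By Jensen's inequality, it is minimized exactly when this span is a dimension reduction subspace; see [10, Proposition 1] for $\alpha<1$, and use the chain rule for mutual information when $\alpha=1$.

Since the density is positive and smooth, a subspace has this property exactly when it contains every gradient $\nabla_x\log f(y\mid x)=(s,0)$. As $d$ is the structural dimension, $J$ is positive definite and the minimizing subspace is unique. Also $J$ is finite, because $fL^{-\beta}\le Cf^\alpha$.

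At $\vartheta=(1,\mathbf A_B)$, the densities $f_0$ and $f_2$ are convolved in $u$ with $\mathcal N(0,B^\top B)$. To second order they change by $\dot f_l=\frac12\operatorname{tr}(B^\top B\,\nabla_u^2f_l)$. The resulting change in $H$ is $\int\{\alpha\Phi(1/L)\dot f_0+L^\alpha f_1\dot f_2\}$. Integration by parts gives
$$H(1,\mathbf A_B)=H(1,\mathbf A_0)+\tfrac\alpha2\operatorname{tr}(BJB^\top)+O(|B|^3).\tag{13}$$
Lemmas 1 and 2, applied on all of $\Theta$, give $\sup|\widehat H-H|\prec n^{-c}$. Compactness and (13) now yield $\widehat B\prec n^{-c}$.

The criterion is unchanged by orthogonal transformations of the columns of $\mathbf A$. Thus $\widehat B$ minimizes $\widehat G(B)=\widehat H\{\widehat\vartheta(B)\}$, where
$$\widehat\vartheta(B)=(1/s_y,\ \mathbf A_B\Lambda_B),\qquad\Lambda_B=(\mathbf A_B^\top\widehat\Sigma\mathbf A_B)^{-1/2}.$$
Note that $s_y-1\prec n^{-1/2}$ and $\widehat\Sigma-\mathbf I\prec n^{-1/2}$.

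**Linearization.** Suppose that $\xi>2\gamma$, so that $\delta_0/h^2\le n^{-c}$. By Lemmas 1 and 2, the first two derivatives of $\Xi=\widehat H-H$ in $\mathbf A$ are locally $O_\prec(n^{-c})$. Since $\widehat G(B)=H(1,\mathbf A_B)+\Xi\{\widehat\vartheta(B)\}$, the Hessian of $\widehat G$ is within $O_\prec(n^{-c})$ of the map $B\mapsto\alpha BJ$. Consequently
$$\widehat B=-\alpha^{-1}\nabla\widehat G(0)J^{-1}+o_P(|\nabla\widehat G(0)|).\tag{14}$$

The derivative of $\Lambda_B$ at zero is linear in the sample covariance of $U$ and $V$, so it is $O_\prec(n^{-1/2})$. The derivative of $\widehat H$ with respect to $\Lambda$ equals that of $\Xi$. Therefore
$$\nabla\widehat G(0)=\Gamma+O_\prec(n^{-1/2-c}),\qquad\Gamma=\frac1n\sum_iV_i(\Lambda_0g_i)^\top,$$
with $g_i$ evaluated at $\widehat\vartheta(0)$.

The vectors $\Lambda_0g_i$ depend only on $Z_1,\dots,Z_n$. Conditionally on these, $\Gamma$ is exactly centered normal. Hence $|\Gamma|^2/(n^{-2}\sum_i|g_i|^2)$ and its reciprocal are bounded in probability.

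If $\xi-\gamma\le1/2$, then (11) and Lemma 4 give $|\Gamma|=n^{o_P(1)}\delta/h$. Since $\Delta_n\asymp|\widehat B|$, (14) proves Theorem 1 in this case.

The case $\xi-\gamma>1/2$ is the hypothesis of Theorem 2, and it implies $\xi>2\gamma$. Here $\kappa<1/2$, so $\Omega$ is finite by (C2) and (C3). It is positive definite because $\mathrm E(\psi s^\top)=J$. A change of variables gives $\Lambda_0\psi_{\widehat\vartheta(0)}(z_i)=\psi(Z_i)$. By (10) and (11),
$$n^{-1}\sum_i|\Lambda_0g_i+\alpha\psi(Z_i)|^2\to0\quad\text{in probability}.$$
Taking conditional variances shows that $\Gamma=-\alpha n^{-1}\sum_iV_i\psi(Z_i)^\top+o_P(n^{-1/2})$. With (14), this proves Theorem 2 and gives $r=1/2$. ∎

### A.5 Proof of Theorem 1 when $\xi\le2\gamma$

In this case $\delta\ge ch^2\ge n^{-1/2+c}$, and we must show that $|\widehat B|=n^{o_P(1)}\delta^{1/2}$. By (4) and Lemmas 1 and 2, the gradient of $\widehat H$ is $O_\prec(1)$.

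**Upper bound.** Let $\overline\mu(B)=\mu\{1,\mathbf A_B(\mathbf I+B^\top B)^{-1/2}\}$. Locally $\widehat G=\overline\mu+O_\prec(\delta)$. The function $\overline\mu$ is even, by the symmetry of $V$. Its Hessian is uniformly positive definite near zero, by Lemma 2 and (13). Thus
$$c|\widehat B|^2\le\overline\mu(\widehat B)-\overline\mu(0)\prec\delta.$$

**Lower bound.** We show that a small ball around the truth is no more likely to contain the best value than any of a number of its translates.

Fix a small $\eta>0$, and put $R=n^{-\eta}\delta^{1/2}$ and $\omega=n^{\eta/4}R^2$. We take $\eta$ so small that $R^2\ge n^{-1/2}$. Let $B_*$ have $(1,1)$ entry one and all other entries zero. For $j\in\mathbb Z$, define
$$G(B)=\widehat H(1,\mathbf A_B),\qquad\mathcal B_j=\{B:|B-jRB_*|\le n^{-\eta}R\},\qquad G_j=\min_{\mathcal B_j}G.$$
The function $\mathrm EG$ is even, and $R\le C\delta/h$. For $|B|\le CR$, Lemmas 1 and 2 therefore give
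$$\widehat G-G\prec R^2,\qquad\mathrm EG(B)-\mathrm EG(0)\prec R^2,\qquad\nabla G\prec\delta/h,\qquad\nabla^2G\prec\delta/h^2.\tag{15}$$

*Step 1: approximate stationarity.* For fixed $j$ and $K$, we construct a sequence $(G_l')$ with the same law as $(G_l)$ such that
$$\max_{|l|\le K}|G_l'-G_{l+j}|\prec R^2.\tag{16}$$
Move every observation for time $t=jR$ along the flow
$$\dot u_1=v_1,\qquad\dot v_1=\partial_{u_1}\log f(y,u),$$
holding its other coordinates fixed. This is the flow used in Hamiltonian Monte Carlo (Duane et al. [6]). It is divergence free and conserves the joint density $f(y,u)e^{-|v|^2/2}$, whose superlevel sets are compact. It therefore exists for all time and preserves the law of $(Y,\mathbf X)$. A trajectory that starts in the ball stays within a power of $\log n$ of the origin.

The transformed observations satisfy
$$U_i'+B^\top V_i'=U_i+(B+tB_*)^\top V_i+O_\prec(R^2),\qquad|B|\le CR.$$
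Let $G'$ be their criterion. By (4), Lemma 1(ii) applies, and the centered values of $G'(B)$ and $G(B+tB_*)$ differ by $O_\prec(R^2\delta_0/h)=O_\prec(R^2)$. Their means differ by $O_\prec(R^2)$, by (15) and $\mathrm EG'=\mathrm EG$. This proves (16).

*Step 2: near ties are rare.* For fixed $j\ne0$, we show that $Q=G_j-G_0$ satisfies
$$P(|Q|\le3\omega)\to0.\tag{17}$$
The argument compares the sample with a small perturbation of itself, in the spirit of Chatterjee [4].

Put $\tau=n^{-3\eta/2}h$ and $t=\tau/R\le Cn^{-\eta/2}$. Replace $V_{i1}$ by $V_{i1}\cos t+\chi_i\sin t$, where the $\chi_i$ are new independent standard normal variables. The resulting criterion $\widetilde G$ has the same law as $G$.

The enlarged predictor $(\mathbf X,\chi)$ also satisfies (C1), so (15) holds for its criterion. The value $\widetilde G(B)$ is obtained from that criterion by multiplying the first row of $B$ by $\cos t$ and appending $\sin t$ times that row. For $B\in\mathcal B_l$ with $l\in\{0,j\}$, this amounts to appending the row $(l\tau,0,\dots,0)$, up to a change of size $O(n^{-\eta/2}\tau)$. Taylor's theorem gives
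$$\widetilde G(B)=G(B)+\frac{l\tau}n\sum_ig_{i1}(B)\chi_i+O_\prec\Big(n^{-\eta/2}\frac{\tau\delta}h+\frac{\tau^2\delta}{h^2}\Big),$$
and the remainder is $O_\prec(R^2)$.

Use this expansion uniformly on $\mathcal B_0$, and at a measurable minimizer of $G$ on $\mathcal B_j$. We obtain
$$\widetilde Q\le Q+\sigma\chi+O_\prec(R^2).$$
Here $\sigma$ is a function of the original sample, and $\chi$ is conditionally standard normal. Lemma 4 gives $n^{-3\eta/2}\delta\prec\sigma$. Since $\omega=n^{-7\eta/4}\delta$, it follows that $P(\sigma<3\omega)\to0$.

For real $x$, the negative part satisfies $\mathrm E(x+\sigma\chi)^-\ge x^-+c\sigma1\{|x|\le\sigma\}$. Therefore
$$\mathrm E\widetilde Q^-\ge\mathrm EQ^-+c\omega P(|Q|\le3\omega\le\sigma)-n^{\eta/8}R^2.$$
The two expectations are finite and equal. This proves (17).

*Step 3: conclusion.* Let $\pi_n=P(\widehat B\in\mathcal B_0)$, and fix $K$. By (15), the event that $G_0\le G_l+\omega$ for all $|l|\le K$ has probability at least $\pi_n-o(1)$. By (16), so does each event
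$$\mathcal E_j=\{G_j\le G_l+2\omega\text{ for all }0\le l\le K\},\qquad0\le j\le K.$$
On $\mathcal E_j\cap\mathcal E_l$ we have $|G_j-G_l|\le2\omega$. For $j\ne l$ this has probability $o(1)$, by (16) and (17). Hence $(K+1)\pi_n\le1+o(1)$.

Since $K$ is arbitrary, $\pi_n\to0$. Thus $|\widehat B|>n^{-2\eta}\delta^{1/2}$ with probability tending to one, for every small $\eta$. ∎

### A.6 Proof of Theorem 3

For $d=1$, (2) forces $h_0\asymp h$. Hence all first and second derivatives of $\Xi$, including those in $\lambda$, are locally $O_\prec(n^{-c})$.

Let $D_i(\vartheta)$ be $D(z_i)$ for the sample without observation $i$. Up to an increasing affine transformation with slope $1+O(1/n)$, the criterion for that sample is
$$\widehat G_{(i)}=(\widehat H-D_i/n)\circ\widehat\vartheta_{(i)}.$$
Here $\widehat\vartheta_{(i)}$ absorbs the changes of standardization and bandwidth. It differs from $\widehat\vartheta$ by $O_\prec(1/n)$ in $C^1$ norm, and $H\circ\widehat\vartheta_{(i)}=H\circ\widehat\vartheta$. Since $\nabla\widehat G(\widehat B)=0$,
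$$n\nabla\widehat G_{(i)}(\widehat B)=-\nabla(D_i\circ\widehat\vartheta_{(i)})(\widehat B)+O_\prec(n^{-c}).$$

If $Nf(Z_i)\ge1$, Lemma 3 replaces $D_i$ in this gradient by $\phi(z_i)$, with error $O_\prec(\varepsilon_0/h)$. The value $\phi(z_i)$ is scale invariant, so we may evaluate it at $(1,\mathbf A_B)$. There the densities are even in $B$. Its gradient at zero is therefore $-\alpha V_i\psi(Z_i)$, and its second derivatives are $O_\prec(w)$. If $Nf(Z_i)<1$, the whole gradient is $O_\prec(\varepsilon_0/h)$, by (9) and Cauchy's formula.

The localization and Hessian estimates of Appendix A.4 hold simultaneously for all $n$ deleted samples. Uniformly in $i$, therefore,
$$n(\widehat B-\widehat B_{(i)})=\{\mathbf I+o_P(1)\}J^{-1}V_i\psi(Z_i)1\{Nf(Z_i)\ge1\}+O_\prec\{n^{-c}w(Z_i)+\varepsilon_0(Z_i)/h\}.$$
The mean of the remainder bound is $O_\prec\{n^{-c}+h+(N^{\kappa-1}+N^{-1/2})/h\}$. This is $O(n^{-c})$, because $N^{\kappa-1}/h\asymp\delta/h^2$ and $N^{-1/2}/h\asymp n^{-1/2}/h^2$.

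The largest SIF value is $O_\prec(N^\kappa/h)=o_P(n)$, so the endpoint weights do not matter. Finally, the sine of the angle equals $\{1+o_P(1)\}|\widehat B-\widehat B_{(i)}|$, uniformly in $i$. Since $\mathrm E|\psi|<\infty$, the law of large numbers completes the proof. ∎

### A.7 Proofs of Proposition 1 and Corollary 3

**Proposition 1.** Conditions (C1) and (C2) follow from the explicit densities.

For (i), standardize so that $Y=\varrho U+(1-\varrho^2)^{1/2}e$, with $\varrho>0$ and $U,e$ independent standard normal. Up to additive constants,
$$-\log f=(u^2+e^2)/2,\qquad-\log L=(e^2-y^2)/2.$$
As a quadratic form in $(u,e)$, $e^2-y^2$ has eigenvalues $\pm\varrho$. Hence $\rho=\varrho$.

For (ii), both $f$ and $f_1$ are within constant factors of the corresponding densities of the wider component.

For (iii), take a ray along which $|q(tv)|\asymp t^k$ with $k\ge2$, and put $y=q(tv)$. Integrating over $|u-tv|\le t^{-k}$ gives $f_1(y)\ge e^{-Ct^2}=e^{-o(y^2)}$. Since $-\log f(y,0)\asymp y^2$, we obtain $1/L(y,0)=f(y,0)^{-1+o(1)}$. Thus $\rho=1$.

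For (iv), $|\log L|\le C(1+|y|)$, while $f\ge t$ implies $y^2\le C\log(1/t)$. Thus $\rho=0$. ∎

**Corollary 3.** In the coordinates above, $s$ is proportional to $e$, and $L^{-\beta}$ is proportional to $W=\exp\{\beta(e^2-Y^2)/2\}$. Tilting the law of $(U,e)$ by $W$ gives a normal law with precision matrix
$$\begin{pmatrix}1+\kappa\rho&\kappa(1-\rho^2)^{1/2}\\ \kappa(1-\rho^2)^{1/2}&1-\kappa\rho\end{pmatrix},$$
whose determinant is $1-\kappa^2$. Under this law $e$ has variance $(1+\kappa\rho)/(1-\kappa^2)$. Its squared correlation with $U$ is $\kappa^2(1-\rho^2)/(1-\kappa^2\rho^2)$.

(i) We have $\mathrm E(We^2)=(1+\kappa\rho)(1-\kappa^2)^{-3/2}$, and $\mathrm E(W^2e^2)$ is the same expression at $2\kappa$. For $\kappa<1/6$, Theorem 2 shows that the efficiency is at least
$$\frac{\{\mathrm E(We^2)\}^2}{\mathrm E(W^2e^2)}\ge\frac{(1-4\kappa^2)^{3/2}}{(1-\kappa^2)^3}>0.91.$$
For $\kappa>1/6$, apply Corollary 1.

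(ii) Given $U$, the median of $We$ is zero. Hence
$$\mathrm E|We|\le\mathrm E|We-\mathrm E(We\mid U)|\le\mathrm E|We|+\mathrm E|\mathrm E(We\mid U)|.$$
Divide by $(2/\pi)^{1/2}\mathrm E(We^2)$ and evaluate both bounds under the tilted law. This gives (3).

(iii) If $\kappa\le1/6$, the lower bound in (3) is at least $(1-\kappa)^{1/2}>0.912$. At $\alpha=1/2$, with $x=\rho^2$, the upper bound is
$$\Big(\frac{4-x}{4+2x}\Big)^{1/2}\left[1+\Big\{\frac{x(1-x)}{4-x^2}\Big\}^{1/2}\right].$$
Both factors decrease on $[5/6,1)$, and their product at $5/6$ is below $0.901$. By Theorem 3, the selected order has $\kappa>1/6$ with probability tending to one. Corollary 1 applies to each of the finitely many such orders on the grid. ∎

## References

[1] R. Beran, Minimum Hellinger distance estimates for parametric models, Ann. Statist. 5 (1977) 445–463.

[2] T.B. Berrett, R.J. Samworth, Efficient functional estimation and the super-oracle phenomenon, Ann. Statist. 51 (2023) 668–690.

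[3] M.D. Cattaneo, R.K. Crump, M. Jansson, Small bandwidth asymptotics for density-weighted average derivatives, Econometric Theory 30 (2014) 176–200.

[4] S. Chatterjee, A general method for lower bounds on fluctuations of random variables, Ann. Probab. 47 (2019) 2140–2171.

[5] M. Delecroix, W. Härdle, M. Hristache, Efficient estimation in conditional single-index regression, J. Multivariate Anal. 86 (2003) 213–226.

[6] S. Duane, A.D. Kennedy, B.J. Pendleton, D. Roweth, Hybrid Monte Carlo, Phys. Lett. B 195 (1987) 216–222.

[7] L. Erdős, A. Knowles, H.-T. Yau, Averaging fluctuations in resolvents of random band matrices, Ann. Henri Poincaré 14 (2013) 1837–1926.

[8] P. Hall, S.C. Morton, On the estimation of entropy, Ann. Inst. Statist. Math. 45 (1993) 69–88.

[9] S. Hong, I. Kim, J. Song, Enhancing sufficient dimension reduction via Hellinger correlation, arXiv:2405.19704 (2024).

[10] R. Iaci, T.N. Sriram, Robust recovery of the central subspace for regression using the influence function of the Rényi divergence, Statist. Sinica, doi:10.5705/ss.202022.0351.

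[11] A. Krishnamurthy, K. Kandasamy, B. Póczos, L. Wasserman, Nonparametric estimation of Rényi divergence and friends, arXiv:1402.2966 (2014).

[12] B.G. Lindsay, Efficiency versus robustness: the case for minimum Hellinger distance and related methods, Ann. Statist. 22 (1994) 1081–1114.

[13] Y. Ma, L. Zhu, Efficient estimation in sufficient dimension reduction, Ann. Statist. 41 (2013) 250–268.

[14] K.R. Moon, K. Sricharan, A.O. Hero III, Ensemble estimation of generalized mutual information with applications to genomics, arXiv:1701.08083 (2017).

[15] L.A. Prendergast, Detecting influential observations in sliced inverse regression analysis, Aust. N. Z. J. Statist. 48 (2006) 285–304.

[16] Y. Xia, A constructive approach to the estimation of dimension reduction directions, Ann. Statist. 35 (2007) 2654–2690.

[17] X. Yin, R.D. Cook, Direction estimation in single-index regressions, Biometrika 92 (2005) 371–384.

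[18] X. Yin, B. Li, R.D. Cook, Successive direction extraction for estimating the central subspace in a multiple-index regression, J. Multivariate Anal. 99 (2008) 1733–1757.
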